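# Shrinking approximants for the fixed point problem and the generalized split common null point problem: a singular value criterion for the resolvent parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek a common solution, assumed to exist, of a fixed point problem (FPP) for countably many fixed-point closed demimetric operators and a generalized split common null point problem (GSCNPP) in Hilbert spaces. The convergence theorem of Arfat et al. (*J. Inequal. Appl.*, 2022) keeps the resolvent parameters $\theta_{j,k}$ away from zero. We show that their admissible decay is governed by the approximation numbers $s_k(L_j)$ of the linear map $L_j$ into the $j$th space.

Suppose that the parameters are nonincreasing in $k$ and that $0<s_k(L_j)\le Cs_{2k}(L_j)$. If $\sum_k\theta_{j,k}/s_k(L_j)=\infty$ for every $j$, then inertial shrinking approximants, with evaluation points chosen by Gaussian barycenters, converge strongly to the nearest solution for arbitrary maximal monotone operators. If one of these series converges, then no deterministic method using one such resolvent value per operator and iteration solves all these problems, even weakly. For $s_k(L_j)\asymp k^{-\nu}$ and $\theta_{j,k}=k^{-a}$, the exact range is $a\le1+\nu$.

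**MSC:** 47H05; 47H10; 47J25; 47B06; 90C60

**Keywords:** Shrinking approximants; Strong convergence; Demimetric operator; Generalized null point problem; Vanishing resolvent parameters; Singular values

## 1 Introduction

All Hilbert spaces in this paper are real. An operator $U:\Xi_1\to\Xi_1$ on a Hilbert space, with $\operatorname{Fix}(U)\ne\emptyset$, is *$\eta$-demimetric* [19], where $\eta<1$, if
$$2\langle p-q,p-Up\rangle\ge(1-\eta)\|p-Up\|^2\qquad(p\in\Xi_1,\ q\in\operatorname{Fix}(U)).$$
It is *fixed-point closed* [2] if $p_k\to p$ and $p_k-Up_k\to0$ imply $Up=p$. Continuity of $U$ implies this property, and so does demiclosedness of $Id-U$ at the origin.

Throughout, $U_m$ ($m\ge1$) is a fixed-point closed $\eta_m$-demimetric operator, and $F=\bigcap_m\operatorname{Fix}(U_m)$. Fix $0<\gamma_m<1-\eta_m$ and $0<\lambda_m\le1$, and put $U'_m=(1-\gamma_m)Id+\gamma_mU_m$. The associated $W$-mappings are $S_k=Q_{k,1}$, where
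$$Q_{k,k+1}=Id,\qquad Q_{k,m}=\lambda_mU'_mQ_{k,m+1}+(1-\lambda_m)Id\quad(1\le m\le k).$$
If the $U'_m$ are nonexpansive, $F\neq\emptyset$ and $\sup_m\lambda_m<1$, then $S_k$ converges pointwise to an operator $S$ with $\operatorname{Fix}(S)=F$ [17]. We work with $F$ directly.

The split feasibility problem [6] asks for a point of a convex set whose image under a linear map lies in a second convex set. Replacing the two sets by zero sets of maximal monotone operators gives the split common null point problem [5]. Reich and Tuyen [15, 16] extended it to a chain of spaces.

Let $A_j$ be maximal monotone on $\Xi_j$ ($1\le j\le N$), and let $V_j:\Xi_j\to\Xi_{j+1}$ ($1\le j<N$) be bounded and linear. Write
$$L_1=Id,\qquad L_j=V_{j-1}\cdots V_1.$$
The combined FPP and GSCNPP is to find a point of
$$\Omega=\{p\in F:\ 0\in A_j(L_jp)\text{ for }1\le j\le N\}.\tag{1.1}$$

Arfat et al. [1, Theorem 3.1] treat (1.1) by an inertial form of the shrinking projection method of Takahashi, Takeuchi and Kubota [20]. Iteration $k$ uses one value of the resolvent of each $A_j$, with parameter $\theta_{j,k}$. Like the other published results on the GSCNPP that we know, their theorem assumes
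$$\inf_k\theta_{j,k}>0\qquad(1\le j\le N).\tag{1.2}$$

More is known for a single operator without a linear map. The proximal point algorithm converges weakly if $\sum\theta_k^2=\infty$ [4], and its weighted means do so if $\sum\theta_k=\infty$ [12]. The recent anchored estimate of Jiang and Yoon [10, Proposition 3.1] is also expressed through the sum of the parameters. Thresholds for vanishing parameters in particular viscosity iterations are studied in [21]. Finite-horizon lower bounds for proximal minimization with prescribed parameters are proved in [9].

This leads to the following question: for a given chain $V_1,\dots,V_{N-1}$, how fast may the parameters decay?

Let $s_k(L)$ denote the $k$th approximation number of $L$, which is its $k$th singular value when $L$ is compact. Call a positive nonincreasing sequence $(\omega_k)$ *doubling* if $\sup_k\omega_k/\omega_{2k}<\infty$. For nonincreasing parameters and doubling approximation numbers, we prove that the exact replacement for (1.2) is
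$$\sum_{k=1}^\infty\frac{\theta_{j,k}}{s_k(L_j)}=\infty\qquad(1\le j\le N).\tag{1.3}$$
Under (1.3), the approximants of [1] converge strongly after a change of the points at which the resolvents are evaluated. If (1.3) fails, every deterministic resolvent method fails on some solvable problem with the same chain.

For noncompact $L_j$, condition (1.3) is the familiar divergence of $\sum_k\theta_{j,k}$. Our main contribution concerns compact maps, which are typical of inverse problems. There (1.3) admits summable parameters with no assumption on $A_j$ beyond maximal monotonicity.

Several ingredients come from earlier work. The Cauchy sequence argument, which removes the need for demiclosedness and for a summability condition on the inertia, is that of [2]. Cutting through a barycenter goes back to Levin [11], and its use with margins appears in learning theory [7]. The lower bound follows the resisting oracle method of [14].

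Section 2 collects the tools, including an estimate for Gaussian barycenters. Section 3 proves the convergence theorem and its converse. Section 4 gives applications, Section 5 compares the approximants with those of [1], and Section 6 concludes.

## 2 Preliminaries

We refer to [3] for standard facts. Let $\Pi_K$ be the projector onto a nonempty closed convex set $K$. If $K'\subset K$ is another such set, then
$$\|\Pi_{K'}x-\Pi_Kx\|^2\le\|\Pi_{K'}x-x\|^2-\|\Pi_Kx-x\|^2.\tag{2.1}$$

For a maximal monotone operator $A$ and $\theta>0$, the resolvent $J^A_\theta=(Id+\theta A)^{-1}$ is everywhere defined and nonexpansive. Its fixed point set $A^{-1}(0)$ is closed and convex. Every monotone set of pairs is contained in the graph of a maximal monotone operator.

For a bounded linear map $L$, put
$$s_k(L)=\inf\{\|L-K\|:\operatorname{rank}K<k\},\qquad \varepsilon_n(L)=\sup_{r\ge1}\big(e^{-n/4}s_1(L)\cdots s_r(L)\big)^{1/r}.$$
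Then $\varepsilon_n(L)\le\|L\|$. The second expression is a rescaled form of the formula for entropy numbers in [8]. We use only its definition.

**Lemma 2.1** ([19]) *A demimetric operator has a closed convex fixed point set.*

**Lemma 2.2** *Let $q\in F$. Then $\|S_kx-q\|\le\|x-q\|$ for all $x$ and $k$. If $p_k\to p$ and $S_kp_k\to p$, then $p\in F$.*

*Proof* With $\chi_m=\gamma_m(1-\eta_m-\gamma_m)>0$, the demimetric inequality gives
$$\|U'_mx-q\|^2\le\|x-q\|^2-\chi_m\|x-U_mx\|^2.$$
Applying this and the convexity of the squared norm at each level of the construction yields
$$\|S_kx-q\|^2\le\|x-q\|^2-\sum_{m=1}^k\lambda_1\cdots\lambda_m\chi_m\|(Id-U_m)Q_{k,m+1}x\|^2.$$
This proves the first assertion. With $x=p_k$, it also gives $(Id-U_m)Q_{k,m+1}p_k\to0$ for each $m$.

Suppose that $Q_{k,m}p_k\to p$, as is true for $m=1$. Since $\lambda_m>0$, we get $U'_mQ_{k,m+1}p_k\to p$, and hence $Q_{k,m+1}p_k\to p$. Fixed-point closedness gives $U_mp=p$. Induction on $m$ finishes the proof. $\square$

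**Lemma 2.3** (Grünbaum's inequality for log-concave densities; see [13]) *For a log-concave probability density on a Euclidean space, every closed half-space containing the barycenter has probability at least $1/e$.*

**Lemma 2.4** (Šidák [18]) *If $X_1,\dots,X_n$ are centered and jointly Gaussian and $c>0$, then $\mathbb P(\max_k|X_k|\le c)\ge\prod_k\mathbb P(|X_k|\le c)$.*

Let $P$ be a polyhedron in a Hilbert space, that is, the solution set of finitely many continuous linear inequalities. Take a finite-dimensional subspace $E$ containing their normals, and let $\mathsf g$ be the standard Gaussian measure on $E$. Write $\mathsf g(P)=\mathsf g(P\cap E)$. When this number is positive, define
$$\operatorname{bar}P=\frac1{\mathsf g(P)}\int_{P\cap E}h\,d\mathsf g(h).$$
Neither quantity depends on $E$, because enlarging $E$ only adds independent centered coordinates. The whole space has barycenter $0$.

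The next lemma is where the approximation numbers enter.

**Lemma 2.5** *Let $L:\Xi_1\to\Xi$ be bounded and linear, let $n\ge1$, and let $\sigma>0$ satisfy $\sigma\ge\varepsilon_n(L)$. Define $T(p,u)=Lp+\sigma u$ on $\Xi_1\times\Xi$. Given $v_1,\dots,v_n\in\Xi$, put $P_0=\Xi_1\times\Xi$ and*
$$w_k=\operatorname{bar}P_{k-1},\qquad P_k=\{w\in P_{k-1}:\langle v_k,T(w_k-w)\rangle\ge0\}.$$

(i) *The points $w_k$ are well defined, and $\|w_k\|^2\le2n$.*

(ii) *If all $v_k$ are nonzero and $w$ satisfies $\langle v_k,T(w_k-w)\rangle\ge3\sigma\|v_k\|$ for $1\le k\le n$, then $\|w\|^2\ge n/4$.*

*Proof* (i) If $v_k=0$, then $P_k=P_{k-1}$. Otherwise $T^*v_k=(L^*v_k,\sigma v_k)\ne0$, and the new boundary hyperplane passes through the barycenter. A Gaussian density restricted to a convex set is log-concave. Lemma 2.3, applied to both sides of the hyperplane, gives
$$e^{-1}\mathsf g(P_{k-1})\le\mathsf g(P_k)\le(1-e^{-1})\mathsf g(P_{k-1}).\tag{2.2}$$
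Thus $\mathsf g(P_k)\ge e^{-k}$ in all cases. By Jensen's inequality,
$$e^{\|w_k\|^2}\le\frac1{\mathsf g(P_{k-1})}\int_{P_{k-1}\cap E}e^{\langle w_k,h\rangle}\,d\mathsf g(h)\le e^{n}e^{\|w_k\|^2/2}.$$
This proves (i).

(ii) Choose a finite-dimensional product $E=E_1\times E_2$ containing $w$ and all $T^*v_k$. Let
$$Z=\{h\in E:|\langle v_k,Th\rangle|\le3\sigma\|v_k\|\text{ for }1\le k\le n\}.$$
The hypothesis gives $w+Z\subset P_n$. Since $Z$ is symmetric,
$$\mathsf g(P_n)\ge e^{-\|w\|^2/2}\int_Z\cosh\langle w,h\rangle\,d\mathsf g(h)\ge e^{-\|w\|^2/2}\mathsf g(Z).\tag{2.3}$$

The singular values $\tilde s_l$ of $L|_{E_1}$ satisfy $\tilde s_l\le s_l(L)$. Suppose that exactly $r$ of them exceed $\sigma$. Let $D:E\to E$ multiply the corresponding right singular vectors by $\sigma/\tilde s_l$ and fix their orthogonal complement. Then $\|D\|\le1$ and $\|TD\|\le\sqrt2\,\sigma$. Moreover $\det D\ge e^{-n/4}$. This is clear for $r=0$, and for $r\ge1$ it follows from
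$$\sigma^r\ge e^{-n/4}s_1(L)\cdots s_r(L).$$

A change of variables and $\|Dh\|\le\|h\|$ give $\mathsf g(Z)\ge(\det D)\,\mathsf g(D^{-1}Z)$. Under $\mathsf g$, each variable $\langle v_k,TDh\rangle/\|v_k\|$ is centered Gaussian with standard deviation at most $\sqrt2\,\sigma$. It therefore lies in $[-3\sigma,3\sigma]$ with probability at least $0.95$. Lemma 2.4 yields
$$\mathsf g(Z)\ge e^{-n/4}(0.95)^n.$$
Together with (2.2) and (2.3), this gives
$$\frac{\|w\|^2}{2}\ge n\Big(\log\frac{0.95}{1-e^{-1}}-\frac14\Big)\ge\frac n8.\qquad\square$$

## 3 Convergence analysis of the approximants

Let $\theta_{j,k}>0$, $\mu_k\in\mathbb R$ and $\rho_k,\tau_k\in[0,1)$ be given, and put $\bar\tau=\sup_k\tau_k$. We call a point at which a resolvent is evaluated a *probe*.

---

**Algorithm 1** Shrinking approximants with barycentric probes

**Initialization:** Take $d_0,d_1\in\Xi_1$ and $C_1=\Xi_1$. For $k=1,2,\dots$, carry out Steps 1 and 2.

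**Step 1.** Compute
$$a_k=d_k+\mu_k(d_k-d_{k-1}),\qquad b_k=\rho_ka_k+(1-\rho_k)S_ka_k.$$
For each $j$, take the probe $x_{j,k}\in\Xi_j$ given by the rule below, and compute
$$y_{j,k}=J^{A_j}_{\theta_{j,k}}x_{j,k},\qquad v_{j,k}=\frac{x_{j,k}-y_{j,k}}{\theta_{j,k}},\qquad c_{j,k}=\tau_kx_{j,k}+(1-\tau_k)y_{j,k}.$$

**Step 2.** Put $d_{k+1}=\Pi_{C_{k+1}}d_1$, where
$$C_{k+1}=\{p\in C_k:\|b_k-p\|\le\|a_k-p\|,\ \ \|c_{j,k}-L_jp\|\le\|x_{j,k}-L_jp\|\text{ for all }j\}.$$

**Probing rule.** The rule runs separately for each $j$, and we omit this index. It uses either no blocks or an infinite sequence of *blocks* $I_1,I_2,\dots$. These are nonempty finite sets of iteration numbers with $\max I_i<\min I_{i+1}$. If $k$ lies in no block, take $x_k=Lb_k$.

Put $n_i=|I_i|$ and $\vartheta_i=\min_{k\in I_i}\theta_k$. Fix positive numbers $\sigma_i\ge\varepsilon_{n_i}(L)$ with $\Lambda=\sup_i\sigma_i<\infty$. The rule keeps a *level* $\ell$ and a polyhedron $G$, initially $\ell=1$ and $G=\Xi_j$.

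(P1) On reaching $k_i=\min I_i$, set $P=\Xi_1\times\Xi_j$, $T(p,u)=Lp+\sigma_iu$, and
$$u_i=\Pi_G0,\qquad \kappa=\frac1{\Lambda\ell^2},\qquad t_i=\kappa\sigma_i,\qquad \delta_i=\Big(\frac\kappa\ell\min\Big\{\frac{(1-\bar\tau)\vartheta_i}{5\sigma_i},\frac1{n_i}\Big\}\Big)^{1/2}.$$

(P2) For $k\in I_i$, take
$$w_k=\operatorname{bar}P,\qquad x_k=(1-t_i)Ld_{k_i}+t_iu_i+\delta_iTw_k.$$
Once $y_k$ and $v_k$ are known, update
$$P\leftarrow\{w\in P:\langle v_k,T(w_k-w)\rangle\ge0\},\qquad G\leftarrow\{u\in G:\langle v_k,y_k-u\rangle\ge1/\ell\}.$$

(P3) At the end of the block, if $G$ contains no point of norm at most $\ell$, reset $G=\Xi_j$ and increase $\ell$ by one.

---

The set $G$ holds the points that might still show, through monotonicity, that the limit is not a zero. The proof will show that a block which does not end a level must move either the approximant or the point $\Pi_G0$.

The control conditions are:

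- (C1) $(\mu_k)$ is bounded.
- (C2) $\sup_k\rho_k<1$ and $\bar\tau<1$.
- (C3) For each $j$, either no blocks are used and $\limsup_k\theta_{j,k}>0$, or
$$\sum_{i=1}^\infty\frac{n_i\vartheta_i}{\sigma_i}=\infty.\tag{3.1}$$

**Theorem 3.1** *Let $\Omega\ne\emptyset$, and let (C1)–(C3) hold. Then Algorithm 1 is well defined, and $d_k\to\Pi_\Omega d_1$ strongly.*

*Proof* *Step 1. The approximants are well defined.*

The set $\Omega$ is closed and convex by Lemma 2.1, and each $C_k$ is a polyhedron. For $q\in\Omega$, Lemma 2.2 gives $\|b_k-q\|\le\|a_k-q\|$. The resolvents of $A_j$ are nonexpansive and fix $L_jq$, so
$$\|c_{j,k}-L_jq\|\le\|x_{j,k}-L_jq\|$$
for any probe. Thus $\Omega\subset C_k$ for every $k$.

By (P3), every block begins with $G\ne\emptyset$ and $\|u_i\|\le\ell$. The barycenters exist by Lemma 2.5(i). We also note that $0<t_i\le\ell^{-2}\le1$.

*Step 2. The approximants converge to a point of $F$.*

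Let $R=\|\Pi_\Omega d_1-d_1\|$. Then $\|d_k-d_1\|\le R$, and (2.1) gives
$$\|d_l-d_k\|^2\le\|d_l-d_1\|^2-\|d_k-d_1\|^2\qquad(l\ge k\ge1).\tag{3.2}$$
Hence $(d_k)$ is a Cauchy sequence. Its limit $d$ lies in every $C_k$ and satisfies $\|d-d_1\|\le R$.

By (C1), $a_k\to d$. Since $d\in C_{k+1}$, also $b_k\to d$. Now (C2) gives $S_ka_k\to d$, so $d\in F$ by Lemma 2.2.

It remains to show that $0\in A_j(L_jd)$ for each $j$. Indeed, we then have $d\in\Omega$, and $\|d-d_1\|\le R$ forces $d=\Pi_\Omega d_1$.

*Step 3. Two estimates, and the case without blocks.*

Fix $j$, omit it from the notation, and put $z=Ld$ and $\beta=(1-\bar\tau)/2$. We have $v_k\in Ay_k$ and $c_k=x_k-(1-\tau_k)\theta_kv_k$. The inequality $\|c_k-Lp\|\le\|x_k-Lp\|$ is therefore equivalent to
$$\langle v_k,x_k-Lp\rangle\ge\tfrac12(1-\tau_k)\theta_k\|v_k\|^2.\tag{3.3}$$
Since $d\in C_{k+1}$, we also have
$$(1-\bar\tau)\|x_k-y_k\|\le\|x_k-c_k\|\le2\|x_k-z\|.\tag{3.4}$$

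If there are no blocks, then $x_k=Lb_k\to z$, and $y_k\to z$ by (3.4). By (C3), a subsequence of $(v_k)$ tends to zero. The graph of $A$ is closed, so $0\in Az$. From now on we assume (3.1).

*Step 4. Every level ends after finitely many blocks.*

Suppose that all blocks $I_i$ with $i\ge i_0$ have the same level $\ell$. Then $\kappa$ is constant, and $G$ is never reset again. Fix $i\ge i_0$ and put $k_i^+=1+\max I_i$.

Let $k\in I_i$. The point $d_{k_i^+}$ satisfies (3.3), and $\langle v_k,y_k-u_{i+1}\rangle\ge1/\ell$. In particular, $v_k\ne0$. Using $x_k=y_k+\theta_kv_k$, we obtain
$$\langle v_k,x_k-Ld_{k_i^+}\rangle\ge\beta\vartheta_i\|v_k\|^2,\qquad \langle v_k,x_k-u_{i+1}\rangle\ge\beta\vartheta_i\|v_k\|^2+\frac1\ell.\tag{3.5}$$
Define
$$w=\delta_i^{-1}\big((1-t_i)(d_{k_i^+}-d_{k_i}),\ \kappa(u_{i+1}-u_i)\big).$$
Since $t_i=\kappa\sigma_i$, the definition of the probe gives
$$\delta_iT(w_k-w)=x_k-(1-t_i)Ld_{k_i^+}-t_iu_{i+1}.$$
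Combining the inequalities (3.5) with weights $1-t_i$ and $t_i$, we find
$$\delta_i\langle v_k,T(w_k-w)\rangle\ge\beta\vartheta_i\|v_k\|^2+\frac{t_i}\ell\ge2\sqrt{\frac{\beta\vartheta_it_i}\ell}\,\|v_k\|\ge3\sigma_i\delta_i\|v_k\|.$$
The last inequality holds because
$$9\sigma_i^2\delta_i^2\le\frac{9(1-\bar\tau)\vartheta_it_i}{5\ell}\le\frac{4\beta\vartheta_it_i}\ell.$$
Lemma 2.5(ii) now yields $\|w\|^2\ge n_i/4$, and hence
$$\|d_{k_i^+}-d_{k_i}\|^2+\kappa^2\|u_{i+1}-u_i\|^2\ge\frac\kappa{4\ell}\min\Big\{\frac{1-\bar\tau}5\cdot\frac{n_i\vartheta_i}{\sigma_i},\,1\Big\}.\tag{3.6}$$

Sum (3.6) over $i\ge i_0$. Since $k_i^+\le k_{i+1}$, the first terms on the left sum to at most $R^2$ by (3.2). The points $u_i$ are projections of $0$ onto decreasing sets and have norm at most $\ell$. By (2.1), the second terms sum to at most $\kappa^2\ell^2$. The right side has infinite sum by (3.1), which is a contradiction.

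*Step 5. The point $z$ is a zero of $A$.*

If $k$ belongs to a block $I_i$ of level $\ell$, Lemma 2.5(i) gives
$$\|x_k-Ld_{k_i}\|\le\frac{\|Ld_{k_i}\|+\ell}{\ell^2}+(\|L\|+\Lambda)\sqrt{\frac2{\Lambda\ell^3}}.$$
The levels tend to infinity by Step 4. Thus $x_k\to z$, and $y_k\to z$ by (3.4).

Let $q^*\in Aq$ be arbitrary, and take a level $\ell\ge\|q\|$. When this level ends, $q\notin G$. Some iteration $k(\ell)$ in a block of that level therefore satisfies
$$\langle v_{k(\ell)},y_{k(\ell)}-q\rangle<1/\ell.$$
By monotonicity, $\langle q^*,y_{k(\ell)}-q\rangle<1/\ell$. Since $k(\ell)\to\infty$, passing to the limit gives $\langle0-q^*,z-q\rangle\ge0$. This holds for every point $(q,q^*)$ of the graph, so $0\in Az$ by maximality. $\square$

Without blocks, Algorithm 1 is the algorithm of [1] with its half-spaces accumulated, as Step 2 of the proof there requires. The parameter assumptions of [1] imply (C1)–(C3). The nonexpansiveness of the $U'_m$ used there implies fixed-point closedness. With this reading, Theorem 3.1 contains [1, Theorem 3.1].

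We next turn (3.1) into explicit conditions.

**Corollary 3.2** *Let $\Omega\ne\emptyset$, and let (C1) and (C2) hold. Suppose that each $j$ satisfies one of the following conditions:*

(i) *$\sum_k\theta_{j,k}=\infty$.*

(ii) *There are a doubling sequence $\omega_k\ge s_k(L_j)$ and a nonincreasing sequence $0<\underline\theta_k\le\theta_{j,k}$ with $\sum_k\underline\theta_k/\omega_k=\infty$.*

(iii) *$L_j$ has finite rank $r\ge1$, and $\inf_k e^{k/(8r)}\theta_{j,k}>0$.*

*Then the blocks and the numbers $\sigma_i$ can be chosen, independently of the operators $A_j$ and $U_m$, so that $d_k\to\Pi_\Omega d_1$.*

*Proof* We verify (3.1). In case (i), take $I_i=\{i\}$ and $\sigma_i=1+\|L_j\|$. In the other cases take $I_i=\{k:2^{i-1}<k\le2^i\}$, so that $n_i=2^{i-1}$.

In case (ii), choose $\nu\ge0$ with $\omega_k\le2^\nu\omega_{2k}$ for all $k$. Then $\omega_l\le(2n/l)^\nu\omega_n$ for $l\le n$. Since $r!\ge(r/e)^r$,
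$$(\omega_1\cdots\omega_r)^{1/r}\le(2en/r)^\nu\omega_n\qquad(r\le n).$$
For $r>n$, this geometric mean is at most its value at $r=n$. The function $x^\nu e^{-x/4}$ is bounded on $[1,\infty)$. Hence $\varepsilon_n(L_j)\le K\omega_n$, with $K$ depending only on $\nu$.

Take $\sigma_i=K\omega_{n_i}$. Then
$$\sum_{k\in I_{i+1}}\frac{\underline\theta_k}{\omega_k}\le\frac{2^i\underline\theta_{2^i}}{\omega_{2^{i+1}}}\le2\cdot4^\nu K\,\frac{n_i\vartheta_i}{\sigma_i},$$
and (3.1) follows.

In case (iii), take $\sigma_i=\|L_j\|e^{-n_i/(4r)}\ge\varepsilon_{n_i}(L_j)$. Then $\inf_i\vartheta_i/\sigma_i>0$, which again gives (3.1). $\square$

For the converse, we specify the competing methods. A *deterministic resolvent method* knows the spaces, the maps $V_j$ and $U_m$, and the numbers $\theta_{j,k}$. In iteration $k$, for each $j$, it selects one point $x\in\Xi_j$ and one number $\hat\theta\in(0,\theta_{j,k}]$, and receives $J^{A_j}_{\hat\theta}x$. It then outputs $d_k\in\Xi_1$. Every choice may be an arbitrary function of the known data and of all values already received. Algorithm 1 is such a method.

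**Theorem 3.3** *Fix the spaces and the maps $V_1,\dots,V_{N-1}$. Suppose that, for some $j$, the map $L_j$ has infinite rank and*
$$\sum_k\frac{\theta_{j,k}}{s_{2k+1}(L_j)}<\infty.$$
*Let $U_m=Id$ for all $m$ and $A_i=0$ for $i\ne j$. For every deterministic resolvent method there is a maximal monotone $A_j$ such that $\Omega\ne\emptyset$ and the outputs are either unbounded or remain at distance at least $1$ from $\Omega$. In particular, they do not converge weakly to a solution.*

*Proof* Write $L=L_j$, $\theta_k=\theta_{j,k}$ and $s_k=s_k(L)$.

*Step 1. Preparations.*

There is an orthonormal sequence $(f_n)$ in $\Xi_j$ such that
$$\sum_n\xi_n^2/s_n^2<\infty\quad\Longrightarrow\quad\sum_n\xi_nf_n\in\operatorname{ran}L.\tag{3.7}$$
For compact $L$, take the left singular vectors. For noncompact $L$, the spectral theorem gives an infinite-dimensional closed subspace on which $L$ is bounded below. Its image is closed, and any orthonormal sequence in that image will do.

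Put $\phi_0=\psi_0=0$ and
$$\phi_k=\sqrt{\theta_k/s_{2k+1}},\qquad\psi_k=s_{2k+1}\phi_k\qquad(k\ge1).$$
Both sequences are square summable, and $\phi_k\psi_k=\theta_k$. Let $(M_{li})_{l,i\ge0}$ be the skew-symmetric matrix with $M_{li}=\psi_l\phi_i$ for $l>i$. Set $e_0=f_1$.

*Step 2. The answers.*

Suppose that the method submits $(x_k,\hat\theta_k)$. Choose a unit vector
$$e_k\in\operatorname{span}\{f_2,\dots,f_{2k+1}\}$$
orthogonal to $x_1,\dots,x_k,e_1,\dots,e_{k-1}$. This is possible because we impose $2k-1$ conditions in dimension $2k$.

Solve the complementarity problem
$$\alpha_l\ge0,\qquad r_l:=\sum_{i=0}^kM_{li}\alpha_i+\hat\theta_k\alpha_l-\psi_l-\langle x_k,e_l\rangle\ge0,\qquad\alpha_lr_l=0\qquad(0\le l\le k).$$
It has a unique solution, being a strongly monotone affine variational inequality on an orthant. Put $v_k=\sum_{l\le k}\alpha_le_l$, and give the answer $y_k=x_k-\hat\theta_kv_k$. This procedure determines the whole run, including the outputs $d_k$.

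Now define
$$\phi=\sum_l\phi_le_l,\qquad\psi=\sum_l\psi_le_l.$$
Let $M$ be the skew-adjoint Hilbert–Schmidt operator with $\langle Me_i,e_l\rangle=M_{li}$ that vanishes on the orthogonal complement of the $e_l$.

Since $\langle x_k,e_k\rangle=0$, the inequality $r_k\ge0$ in iteration $k$ reads
$$\psi_k(\langle\phi,v_k\rangle-1)\ge(\theta_k-\hat\theta_k)\alpha_k.$$
The right side is nonnegative, so
$$\langle\phi,v_k\rangle\ge1.\tag{3.8}$$

Put $h_k=Mv_k-\psi-y_k$. For $l\le k$ we have $\langle h_k,e_l\rangle=r_l\ge0$. For $l>k$ we have $\langle y_k,e_l\rangle=0$, so
$$\langle h_k,e_l\rangle=\psi_l(\langle\phi,v_k\rangle-1)\ge0.$$
Hence $\langle h_k,v_i\rangle\ge0$ for all $i$, with equality for $i=k$. Because $M$ is skew-adjoint, it follows that
$$\langle v_k-v_i,y_k-y_i\rangle=\langle h_i,v_k\rangle+\langle h_k,v_i\rangle\ge0.\tag{3.9}$$
We also obtain
$$\langle v_k,y_k+\psi\rangle=0,\qquad\langle y_k,e_0\rangle=-\langle h_k,e_0\rangle\le0.\tag{3.10}$$

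*Step 3. The vector $\psi$ lies in the range of $L$.*

This vector belongs to the closed span of the $f_n$. Since $e_k\perp f_i$ for $i>2k+1$, Bessel's inequality gives
$$\sum_{i\ge n}\langle\psi,f_i\rangle^2\le\sum_{k:\,2k+1\ge n}\psi_k^2.$$
Multiply by $s_n^{-2}-s_{n-1}^{-2}\ge0$, with $s_0^{-2}:=0$, and sum over $n$. The result is
$$\sum_i\frac{\langle\psi,f_i\rangle^2}{s_i^2}\le\sum_k\frac{\psi_k^2}{s_{2k+1}^2}=\sum_k\phi_k^2<\infty.$$
By (3.7), both $\psi$ and $e_0$ belong to $\operatorname{ran}L$.

*Step 4. Operators that the method cannot distinguish.*

For $c>0$, put $z_c=-\psi-ce_0\in\operatorname{ran}L$, and consider the set
$$\{(y_k,v_k):k\ge1\}\cup\{(z_c,0),\ (z_c-c\phi,e_0)\}.\tag{3.11}$$
This set is monotone. Pairs from the first family are covered by (3.9). The two added points are monotonically related because $\langle e_0,\phi\rangle=0$. Finally, (3.8) and (3.10) give
$$\langle v_k,y_k-z_c\rangle=c\langle v_k,e_0\rangle\ge0$$
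and
$$\langle v_k-e_0,y_k-z_c+c\phi\rangle=c\langle v_k,e_0\rangle+c(\langle\phi,v_k\rangle-1)-\langle e_0,y_k\rangle\ge0.$$

Let $A^c$ be a maximal monotone extension of (3.11). Then $J^{A^c}_{\hat\theta_k}x_k=y_k$ for all $k$. The method therefore produces the same outputs for every choice $A_j=A^c$.

Each of these problems is solvable, since $z_c\in\operatorname{ran}L$. If $p$ is any solution, monotonicity between $(Lp,0)$ and $(z_c-c\phi,e_0)$ gives $\langle Lp,e_0\rangle\le-c$. Thus $\|p\|\ge c/\|L\|$.

If the outputs are unbounded, take any $c$. Otherwise take $c=\|L\|(1+\sup_k\|d_k\|)$. $\square$

**Corollary 3.4** *Fix a chain for which every sequence $(s_k(L_j))_k$ is doubling, and let $\theta_{j,k}$ be nonincreasing in $k$. The following are equivalent:*

(a) *Condition (1.3) holds.*

(b) *With suitable blocks and numbers $\sigma_i$, Algorithm 1 under (C1) and (C2) converges strongly to $\Pi_\Omega d_1$ for every solvable problem (1.1) with this chain.*

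(c) *Some deterministic resolvent method converges weakly to a solution of every solvable problem (1.1) with this chain.*

*Proof* Corollary 3.2(ii) shows that (a) implies (b), and clearly (b) implies (c). Doubling gives $s_{2k+1}(L_j)\ge s_{4k}(L_j)\ge c\,s_k(L_j)$ for some $c>0$. Thus, if (a) fails, Theorem 3.3 applies and (c) fails. $\square$

## 4 Applications

### 4.1 Generalized split variational inequality and minimization problems

Let $\varphi_j:\Xi_j\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $B_j:\Xi_j\to\Xi_j$ be monotone and continuous. Let $\Theta$ be the set of $p\in\Xi_1$ such that
$$\langle B_jL_jp,y-L_jp\rangle+\varphi_j(y)-\varphi_j(L_jp)\ge0\qquad(y\in\Xi_j,\ 1\le j\le N).$$
Indicator functions give split variational inequalities, and $B_j=0$ gives split minimization.

**Theorem 4.1** *Suppose that $\Theta\cap F\ne\emptyset$ and that $s_k(V_i)=O(k^{-\nu_i})$ with $\nu_i\ge0$. Assume (C1), (C2) and*
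$$\inf_k k^{1+\nu_1+\dots+\nu_{j-1}}\,\theta_{j,k}>0\qquad(1\le j\le N).$$
*Then Algorithm 1, with $A_j=B_j+\partial\varphi_j$ and the choices of Corollary 3.2(ii), converges strongly to $\Pi_{\Theta\cap F}d_1$.*

*Proof* Each $A_j$ is maximal monotone [3], and $\Omega=\Theta\cap F$. The standard inequality $s_{k+l-1}(VV')\le s_k(V)s_l(V')$ gives $s_k(L_j)=O(k^{-\nu_1-\dots-\nu_{j-1}})$. The series in Corollary 3.2(ii) can therefore be taken to be a multiple of the harmonic series. $\square$

### 4.2 Signal processing

Let every $\Xi_j$ be the space of real periodic square-integrable signals. Let $V_i$ be a convolution filter whose Fourier multipliers have moduli comparable to $(1+|n|)^{-\nu_i}$, where $\nu_i\ge0$. Problem (1.1) then imposes a constraint after each stage of a cascade of filters.

**Theorem 4.2** *Let $\theta_{j,k}=k^{-a_j}$ with $a_j\ge0$. A deterministic resolvent method that converges strongly to a solution of every solvable problem (1.1) with these filters exists if and only if*
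$$a_j\le1+\nu_1+\dots+\nu_{j-1}\qquad(1\le j\le N).$$

*Proof* The multipliers of $L_j$ are the products of those of $V_1,\dots,V_{j-1}$. Thus $s_k(L_j)\asymp k^{-\nu_1-\dots-\nu_{j-1}}$, and Corollary 3.4 applies. $\square$

## 5 Example and comparison

The following exact computation shows that the change of probes is needed.

**Example 5.1** Let $N=2$, let $\Xi_1=\ell^2$ have the standard basis $(e_k)$, and let $\Xi_2=\mathbb R\oplus\ell^2$. Define $Ve_k=k^{-\nu}e_k$, where $\nu\ge0$. Take
$$A_1=0,\quad U_m=Id,\quad\mu_k=0,\quad\rho_k=\tfrac12,\quad\tau_k=\tau\in[0,1),\quad\theta_{1,k}=1,\quad\theta_{2,k}=\theta_k=k^{-a},$$
with $a\ge0$, and put $\beta=(1-\tau)/2$. Consider the probes of [1], which here are $x_k=Vd_k$.

*Case I: $a>1$.* Take $A_2=Id$ and $d_1=e_1$. Then $\Omega=\{0\}$, and (3.3) gives
$$d_{k+1}=\Big(1-\frac{\beta\theta_k}{1+\theta_k}\Big)d_k.$$
Since $\sum\theta_k<\infty$, the limit is nonzero.

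*Case II: $a>\nu+\frac12$.* Choose $g\in\Xi_2$ orthogonal to $\ell^2$ with $\|g\|^2+1=2/\beta$. Put
$$v_k=g-e_k,\qquad y_k=2\sum_{i<k}\theta_ie_i-\theta_kv_k,\qquad q=\frac2\beta\sum_ii^\nu\theta_ie_i\in\ell^2.$$
For $k<l$, direct calculation gives
$$\langle v_l-v_k,y_l-y_k\rangle=\theta_k-\theta_l\ge0,\qquad\langle v_k,y_k-Vq\rangle=0.$$
Let $A_2$ be a maximal monotone extension of the pairs $(y_k,v_k)$ and $(Vq,0)$. Then $q\in\Omega$. By monotonicity, every $p\in\Omega$ satisfies $\langle Vp,e_k\rangle\ge2\theta_k/\beta$.

Start from $d_1=0$. If $d_k=2\sum_{i<k}i^\nu\theta_ie_i$, then the resolvent at $Vd_k$ returns $y_k$, and (3.3) becomes $\langle Vp,e_k\rangle\ge2\theta_k$. The formula for $d_k$ therefore holds for all $k$ by induction. Hence $d_k\to\beta q\notin\Omega$.

**Table 1** Convergence for all maximal monotone $A_2$ with $\Omega\ne\emptyset$ in Example 5.1

| Method | Range of $a$ | Outcome |
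|---|---|---|
| Probes of [1] | $a=0$, the range allowed by (1.2) | Strong convergence |
| Probes of [1] | $a>\min\{1,\nu+\frac12\}$ | Failure for some $A_2$ |
| Barycentric probes | $0\le a\le1+\nu$ | Strong convergence |
| Any deterministic resolvent method | $a>1+\nu$ | Failure for some $A_2$ |

**Remark 5.2** Algorithm 1 uses as many resolvent values per iteration as the algorithm of [1], but its auxiliary work is heavier. It needs upper bounds for the approximation numbers and one extra projection per block. Each probe in $I_i$ also needs a Gaussian barycenter in dimension less than $n_i$. We have assumed that these are computed exactly, and we make no claim about running time.

## 6 Conclusions

The positive lower bound on the resolvent parameters in [1] can be replaced by a divergence condition weighted by the approximation numbers of the maps $L_j$. For nonincreasing parameters and doubling approximation numbers, condition (1.3) is necessary and sufficient among all deterministic resolvent methods. Smoothing along the chain thus permits smaller implicit steps, including summable ones.

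Theorems 3.1 and 3.3 need neither monotone parameters nor doubling, but without these assumptions their conditions need not be complementary. We leave open the exact criterion in that generality, and whether randomization can improve on (1.3).

## References

1. Arfat, Y., Iyiola, O.S., Khan, M.A.A., Kumam, P., Kumam, W., Sitthithakerngkiet, K.: Convergence analysis of the shrinking approximants for fixed point problem and generalized split common null point problem. *J. Inequal. Appl.* (2022). doi:10.1186/s13660-022-02803-2
2. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. *J. Nonlinear Convex Anal.* **15**, 129–135 (2014)
3. Bauschke, H.H., Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edn. Springer (2017)
4. Brézis, H., Lions, P.-L.: Produits infinis de résolvantes. *Isr. J. Math.* **29**, 329–345 (1978)
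5. Byrne, C., Censor, Y., Gibali, A., Reich, S.: The split common null point problem. *J. Nonlinear Convex Anal.* **13**, 759–775 (2012)
6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994)
7. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: *Learning Theory (COLT 2004)*. Springer (2004)
8. Gordon, Y., König, H., Schütt, C.: Geometric and probabilistic estimates for entropy and approximation numbers of operators. *J. Approx. Theory* **49**, 219–239 (1987)
9. Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704
10. Jiang, R., Yoon, T.: Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212 (2026)
11. Levin, A.Yu.: On an algorithm for the minimization of convex functions. *Sov. Math. Dokl.* **6**, 286–290 (1965)
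12. Lions, P.-L.: Une méthode itérative de résolution d'une inéquation variationnelle. *Isr. J. Math.* **31**, 204–208 (1978)
13. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30**, 307–358 (2007)
14. Nemirovsky, A.S., Yudin, D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley (1983)
15. Reich, S., Tuyen, T.M.: Iterative methods for solving the generalized split common null point problem in Hilbert spaces. *Optimization* **69**, 1013–1038 (2020)
16. Reich, S., Tuyen, T.M.: Parallel iterative methods for solving the generalized split common null point problem in Hilbert spaces. *Rev. R. Acad. Cienc. Exactas Fís. Nat., Ser. A Mat.* **114**, 180 (2020)
17. Shimoji, K., Takahashi, W.: Strong convergence to common fixed points of infinite nonexpansive mappings and applications. *Taiwan. J. Math.* **5**, 387–404 (2001)
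18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **62**, 626–633 (1967)
19. Takahashi, W.: The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **24**, 1015–1028 (2017)
20. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341**, 276–286 (2008)
21. *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*. Preprint, arXiv:2612.09454 (2026)
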